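# Strongly Polynomial Linear Programming When the Right-Hand Side Is Known Only through Sign Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** As the right-hand side of a linear program varies, its optimal solutions follow piecewise-linear pathways, which may have exponentially many pieces. This paper shows how to find the piece that belongs to a right-hand side $b$ that is never seen. The matrix and the costs are given real data, and the only access to $b$ is to ask for the sign of $h^Tb$ for a chosen vector $h$. We prove that a number of such tests and of ordinary linear programs, bounded by a polynomial in the dimensions alone, yields an optimal basis and a description of both optimal solution sets. The same holds when the costs are hidden and $b$ is given. Together with the recent strongly polynomial algorithms for linear programming, this gives a deterministic strongly polynomial algorithm that is linear in $b$, and one that is linear in $c$. The proof starts from a squaring rule for the parameter of the quadratic penalty method. With this rule, a solvable $m\times n$ program needs $O(mn\log n)$ unconstrained minimizations.

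**Key Words.** Linear programming, piecewise-linear pathways, strongly polynomial algorithms, linear decision trees, parametric search, penalty functions.

## 1. Introduction

In Ref. 1, Pınar studied the pair of linear programs

$$\text{(P)}\qquad \min\ c^Tx,\quad \text{s.t. } Ax=b,\ x\ge 0,$$

$$\text{(D)}\qquad \min\ b^Ty,\quad \text{s.t. } r(y)\equiv A^Ty+c\ge 0,$$

where $A$ is an $m\times n$ matrix of rank $m$ with columns $a_1,\dots,a_n$. His tool was the penalty function

$$H(y,t)=t\,b^Ty+\tfrac12\sum_j\min\{0,r_j(y)\}^2,\qquad t>0. \tag{1}$$

Its minimizers form piecewise-linear pathways. Each piece is identified by a sign vector, and the sign vector of the last piece describes the whole optimal solution set of (D). To solve a linear program is thus to determine finitely many signs, after which only linear algebra remains.

The present paper asks whether these signs can be found efficiently by asking for nothing but signs of linear functions. Suppose that $A$ and $c$ are given, while $b$ is *hidden*. In a *sign test*, the algorithm chooses $h\in\mathbb R^m$ and learns whether $h^Tb$ is positive, zero, or negative. An algorithm that uses $b$ only in this way is called *linear in $b$*. Linearity is the hypothesis of the parametric search of Megiddo (Ref. 2) and of its multidimensional version (Ref. 3). It is what one needs to locate an implicitly defined point on a pathway of optimal solutions. Walking along the pathway will not do, since it may have exponentially many pieces (Ref. 4).

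Three kinds of results bear on this question.

(i) The point-location methods of Meyer auf der Heide (Ref. 5) and Meiser (Ref. 6) can be applied to the hyperplanes spanned by columns of $A$. Meiser's method shows that polynomially many tests suffice for any real $A$. However, choosing the tests involves exponentially many hyperplanes. Likewise, the logarithmic search of Ref. 7 requires all pieces to be enumerated first.

(ii) The methods of Tardos (Ref. 8) and of Frank and Tardos (Ref. 9) remove the dependence on the size of $b$, and they lead to linear algorithms; see Ref. 3. Their operation counts grow with the encoding length of $A$.

(iii) Linear programming was recently shown to be strongly polynomial by OpenAI (Ref. 10), and Li, Tang, and Fang (Ref. 11) improved the bound. These theorems are stated for a model in which all data, including $b$, may be multiplied and divided. Nonlinear algorithms can be simulated parametrically, as in Toledo (Ref. 12), but that technique is meant for a fixed number of parameters.

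Our main result combines the three features: linear tests only, polynomial work in choosing them, and no dependence on the numerical values.

**Main Result (Theorem 4.1).** *Let the real data $A$ and $c$ be given, and let $b\in\mathbb R^m$ be accessible only through sign tests. A deterministic algorithm decides whether* (P) *is infeasible or unbounded. Otherwise, it finds an optimal basis and the set of variables that are positive in some optimal solution. The numbers of sign tests and arithmetic operations are bounded by a polynomial in $n$. If $A$ and $c$ are rational, all numbers have length polynomial in that of $(A,c)$. The same holds with the roles of $b$ and $c$ exchanged.*

To our knowledge, no such algorithm was known. The proof is a reduction, which uses an ordinary linear programming solver as a black box. Two consequences are given in Section 4. Point location in linear programs with a parametric right-hand side, or a parametric cost, is strongly polynomial for any number of parameters. Also, an unknown linear objective can be optimized exactly over a given polytope, in strongly polynomial time, by comparing pairs of feasible points.

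Several ingredients have precedents. Lemma 2.1 is a pigeonhole argument of Siegel's type. It is a multiplicative analogue of the lemma of Goemans used by Radzik (Ref. 13), and a closely related count of minors appears in Refs. 10 and 11. Doubling steps were used in a strongly polynomial analysis in Ref. 14, and vertices were used to control the length of numbers in Ref. 15. The counting of failures in Theorem 2.2 resembles mistake bounds in online learning (Ref. 16). Decreasing upper bounds on the variables by approximate solves in a rescaled space goes back to Chubanov (Ref. 17). The passage from feasibility to optimization is Megiddo's. What is new is the search of Section 2.3 and the bounding scheme of Section 3. Together, they avoid ever estimating the magnitude of a hidden number.

The results are theoretical, and the polynomials have high degree. Only one of $b$ and $c$ is hidden at a time.

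## 2. Searching along Pathways

A number is *explicit* if the algorithm holds its value. A *hidden number* is a quantity $h^Tb$, stored as the explicit vector $h$. Hidden numbers can be added and can be multiplied by explicit numbers. Two of them are compared by one sign test.

We call a procedure *strongly polynomial* if two conditions hold. Its numbers of sign tests, arithmetic operations, and comparisons are polynomial in the dimensions. For rational explicit data, all explicit numbers have length polynomial in the length of those data. The hidden vector is an arbitrary real vector throughout. We use the following result.

**Fact (Ref. 11, Theorem 1; first proved in Ref. 10).** A deterministic strongly polynomial algorithm solves any linear program with explicit real data. It returns an optimal primal-dual pair or a certificate of infeasibility or unboundedness.

Gaussian elimination is strongly polynomial, and so is the passage from an optimal solution over a pointed polyhedron to an optimal vertex (Ref. 18). We always recompute a vertex from its basis, so that its length does not depend on how it was found. We write $e$ for a vector of ones.

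**2.1. Chains of Scales.** Fix a data vector $\theta\in\mathbb R^q$ and an integer $D\ge1$. A number is *$D$-simple* if it equals $P(\theta)/Q(\theta)$ with $Q(\theta)\ne0$. Here $P$ and $Q$ are integer polynomials of degree at most $D$, and in each of them the absolute values of the coefficients sum to at most $2^D$. A *chain* is a sequence $\rho_1,\dots,\rho_l$ with

$$\rho_1\ge2,\qquad \rho_{i+1}\ge\rho_i^2 .$$

**Lemma 2.1.** The length $l$ of a chain of $D$-simple numbers satisfies

$$2^l\le(4lD)^{q+1}. \tag{2}$$

In particular, $l=O(q\log(2qD))$, whatever the value of $\theta$.

**Proof.** Write $\rho_i=P_i(\theta)/Q_i(\theta)$. For $T\subseteq\{1,\dots,l\}$, let

$$\rho_T=\prod_{i\in T}\rho_i,\qquad R_T=\prod_{i\in T}P_i\prod_{i\notin T}Q_i .$$

By induction, $\rho_i\ge2\prod_{j<i}\rho_j$. Hence, when the sets $T$ are listed in binary order, each $\rho_T$ is at least twice its predecessor. So the $2^{2^l}$ sums of subfamilies of the numbers $\rho_T$ are distinct. Since $R_T(\theta)=\rho_T\prod_iQ_i(\theta)$, the corresponding sums of the polynomials $R_T$ are distinct as well.

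Each such sum has degree at most $lD$. It is therefore determined by at most $(lD+1)^q$ integer coefficients, each of absolute value at most $2^{l+lD}$. Counting these polynomials and taking logarithms gives

$$2^l\le(l+lD+2)(lD+1)^q\le(4lD)^{q+1}.\qquad\square$$

**2.2. Reducing the Penalty Parameter.** We first illustrate the lemma on the pathways of Ref. 1. In this subsection only, all data are explicit. We assume that (P) and (D) are feasible, so that $H(\cdot,t)$ has minimizers.

Let $y$ minimize $H(\cdot,t)$, and let $I=\{j:r_j(y)\le0\}$. We may assume that $A_I$ has rank $m$. Otherwise, we move $y$ orthogonally to the columns of $A_I$ until a further residual vanishes. This leaves the gradient of $H$ unchanged and increases the rank. Now, put

$$y(\tau)=-(A_IA_I^T)^{-1}(\tau b+A_Ic_I).$$

Then $y(t)=y$. Moreover, $y(\tau)$ minimizes $H(\cdot,\tau)$ as long as its residuals are nonpositive on $I$ and nonnegative elsewhere. A ratio test gives the least $\tau\in[0,t]$ satisfying these sign conditions, which we denote by $\underline t$.

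Starting from any $t_0>0$, we stop if $\underline t_k=0$. Otherwise, we minimize $H$ again with

$$t_{k+1}=\underline t_k^{\,2}/(2\underline t_0). \tag{3}$$

**Theorem 2.1.** If (P) and (D) are feasible, rule (3) produces an optimal primal-dual pair after $O(mn\log n)$ exact minimizations of $H$.

**Proof.** A positive $\underline t_k$ is the zero of a nonconstant function $r_j(y(\tau))$. By Cramer's rule, the numbers $\rho_k=\underline t_0/\underline t_k$ are $O(n^2)$-simple over $\theta=(A,b,c)$. By (3), we have $\rho_{k+1}\ge2\rho_k^2$, with $\rho_0=1$. So Lemma 2.1 bounds the number of steps.

Suppose that $\underline t=0$, and let $z=r_I(y(0))$. Then $z\le0$ and $A_Iz=0$. For a feasible point $\bar y$ of (D), we get

$$z^Tz=z^Tc_I=z^Tr_I(\bar y)\le0 .$$

Hence $z=0$, and $y(0)$ is feasible in (D). The vector with $x_I=-r_I(y)/t$ and all other components zero is feasible in (P) and complementary to $y(0)$. $\square$

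This theorem does not bound the work within each minimization. The idea that we retain from it is to square the progress made so far, and then to return to a simple number.

**2.3. Minimization with Hidden Weights.** Let $A$ have rank $m\ge1$, and define

$$C=\{s=A^Ty:\ s\ge0\},\qquad S_i=\{s\in C:\ s_i=1\}.$$

A vertex $g$ of $S_i$ has components $g_j=\det(a_j,A_L)/\det(a_i,A_L)$ for some set $L$ of $m-1$ indices. Let $g,g'$ be vertices of $S_i$ with $g'_j>0$. Since $2n(m!)^2\le2^{2n^2}$, the numbers

$$g_j/g_j'\qquad\text{and}\qquad g_j/(2ng_j')$$

are $2n^2$-simple over the entries of $A$. Let $\Lambda$ be the largest $l$ satisfying (2) with $q=mn$ and $D=2n^2$. No chain of such numbers is longer than $\Lambda=O(mn\log n)$.

Suppose that $S_i\ne\emptyset$, and let $w_1,\dots,w_n$ be nonnegative hidden numbers. We minimize $w^Ts$ over $S_i$ approximately, by running one rule like (3) for each coordinate. The procedure keeps explicit numbers $p_j\in(0,\infty]$, which are all infinite at first. It performs $n(\Lambda+2)$ phases. A phase begins by setting

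$$\bar p=p,\qquad F=\{j:\ \bar p_j<\infty\},$$

and repeats the following step.

**Step.** Find an optimal vertex $g$ and the optimal value $\nu$ of the explicit program

$$\min\ \sum_{j\in F}(\bar p_j/p_j^2)\,s_j,\quad\text{s.t. } s\in S_i. \tag{4}$$

*Case 1.* $\nu>1/2$. End the phase.

*Case 2.* $\nu\le1/2$. By sign tests, find an index $j$ that maximizes $w_jg_j$. If $w_jg_j=0$, return $g$. Otherwise, store $g$ and set $p_j=g_j$. If $j\notin F$, end the phase.

After the last phase, return the stored vertex with the least value of $w^Tg$. From now on, we let

$$\gamma=4n^2 .$$

**Theorem 2.2.** The procedure is strongly polynomial and solves $O(n^2\Lambda^2)$ explicit linear programs. It returns a vertex $g$ of $S_i$ such that

$$s_i\,w^Tg\le\gamma\,w^Ts,\qquad\text{for all } s\in C. \tag{5}$$

**Proof.** Suppose that Case 2 updates $p_j$ with $j\in F$. Then $g_j\le p_j^2/(2\bar p_j)$, that is,

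$$\bar p_j/g_j\ge2(\bar p_j/p_j)^2 .$$

So $p_j$ never increases, and the values of $\bar p_j/p_j$ after the successive updates in one phase form a chain. A phase therefore has at most $n\Lambda+1$ steps. Every finite $p_j$ is a component of a vertex, so all numbers have polynomial length.

Let $g^*$ be a vertex minimizing $w^Ts$ over $S_i$. For (5), it suffices to show that $w^Tg\le\gamma w^Tg^*$. This is clear if a vertex is returned in Case 2, so assume that all phases are completed.

At most $n$ phases end in Case 2. At the end of any other phase, the objective of (4) exceeds $1/2$ at $g^*$. Hence some $j\in F$ has $\bar p_jg_j^*/p_j^2>1/(2n)$. For this index, $g_j^*>0$ and

$$\left[p_j/(2ng_j^*)\right]^2<\bar p_j/(2ng_j^*). \tag{6}$$

There are at least $n(\Lambda+1)$ such phases, so one index $j$ satisfies (6) in $\Lambda+1$ of them. Let $X_1,\dots,X_{\Lambda+1}$ be the values of $p_j/(2ng^*_j)$ at the ends of these phases. Since $p_j$ never increases, (6) gives $X_{k+1}^2<X_k$.

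If $X_{\Lambda+1}\ge2$, the reversed sequence is a chain of length $\Lambda+1$, which is impossible. Hence $p_j<4ng_j^*$ at that time. The stored vertex $g$ that defined this value of $p_j$ satisfies

$$w^Tg\le n\,w_jg_j\le4n^2w_jg^*_j\le\gamma\,w^Tg^*.\qquad\square$$

## 3. Sign-Test Algorithm for Feasibility

We now decide whether the system

$$Ax=b,\qquad x\ge0 \tag{7}$$

has a solution, where $b$ is hidden and $A$ is an explicit matrix of any rank.

The system is first put in *standard position*. Let $I=\{i:S_i=\emptyset\}$, which is found by explicit linear programs. By Farkas' lemma, there is $x^0\ge0$ with $Ax^0=0$ that is positive on $I$. It vanishes outside $I$, because it is orthogonal to $C$. Hence the sign constraints on $x_I$ do not affect feasibility.

We eliminate $x_I$ by multiplying the equations by a matrix whose rows form a basis of $\{y:A_I^Ty=0\}$. This changes $C$ only by deleting its zero coordinates. We then remove dependent equations, after checking their consistency by sign tests. If no variables remain, this check decides the question. Otherwise, keeping the same notation, $A$ has rank $m\ge1$ and every $S_i$ is nonempty.

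For $s=A^Ty$, define

$$f(s)=b^Ty .$$

If $s$ is explicit, then $f(s)$ is a hidden number. Every solution $x$ of (7) satisfies $f(s)=x^Ts$, and hence

$$x_js_j\le f(s),\qquad\text{for all } s\in C \text{ and all } j. \tag{8}$$

The algorithm keeps hidden upper bounds $u_j$ on the variables. To *record* a vertex $g$ of some $S_i$, it tests the sign of $f(g)$ and acts as follows.

(a) If $f(g)<0$, it declares (7) infeasible.

(b) If $f(g)=0$, then every solution vanishes on the support of $g$, by (8). The algorithm deletes these columns from the original matrix and *restarts* from the beginning.

(c) If $f(g)>0$, it replaces $u_j$ by $\min\{u_j,\ f(g)/g_j\}$ for every $j$ with $g_j>0$.

The bounds start at $\infty$, and one vertex of each $S_i$ is recorded. From then on, the $u_j$ are finite and positive, they never increase, and every solution of (7) satisfies $x\le u$.

**3.1. Local Step.** The following lemma provides progress once a good scaling is at hand. The scaling itself is hidden. We only approximate ratios of hidden numbers that are known to be bounded.

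**Lemma 3.1.** Let $v_1,\dots,v_n$ be positive hidden numbers. Suppose that some $s^0\in C$, not necessarily known, satisfies

$$1\le v_js_j^0\le\gamma n\quad\text{for all } j,\qquad f(s^0)\le2n. \tag{9}$$

Then a strongly polynomial procedure either decides correctly whether (7) is feasible, or finds an index $i$ and a vertex $g$ of $S_i$ with

$$f(g)\le v_i/(4\gamma n^2). \tag{10}$$

**Proof.** Let $V=\operatorname{diag}(v)$. Consider Gauss–Jordan elimination on $AV$, taking the rows in turn and pivoting on an entry of largest modulus in the current row. Up to row and column scaling, this is elimination on $A$. So each pivot can be selected by comparing explicit multiples of the $v_j$.

A normalized pivot row has entries of modulus at most one, and each later pivot at most doubles its largest entry. We thus obtain a basis $B$ for which

$$M=V_B^{-1}A_B^{-1}AV$$

has entries of modulus at most $2^m$. Here $V_B=\operatorname{diag}(v_B)$, and the rows of $M$ are indexed by $B$. Put $\beta=V_B^{-1}A_B^{-1}b$.

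If $x$ solves (7), then $x\le2nv$ by (8) and (9), and $\beta=MV^{-1}x$. Hence $|\beta_i|\le2^{m+1}n^2$ for all $i$. We test these inequalities and declare infeasibility if one fails.

Let $\delta=1/(200\gamma^2n^5)$. Each entry of $M$ and $\beta$ is a bounded ratio of hidden numbers with a positive denominator. Bisection, with $O(m+\log n)$ tests per entry, gives explicit rational arrays $\tilde M$ and $\tilde\beta$ with entrywise errors at most $\delta$.

For $\eta\in\mathbb R^B$, let $s(\eta)=A^TA_B^{-T}V_B^{-1}\eta$. Every vector $A^Ty$ has this form, and

$$Vs(\eta)=M^T\eta,\qquad f(s(\eta))=\beta^T\eta,\qquad v_is_i(\eta)=\eta_i\quad(i\in B).$$

We solve the explicit system

$$\eta\ge0,\qquad e^T\eta=1,\qquad \tilde M^T\eta\ge2\delta e,\qquad\tilde\beta^T\eta\le13n\delta. \tag{11}$$

Note that, when $\eta\ge0$ and $e^T\eta=1$, the rounding changes $\beta^T\eta$ and each component of $M^T\eta$ by at most $\delta$.

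We claim that (11) has a solution whenever (7) has none. In that case, Farkas' lemma gives $\eta^1$ with $M^T\eta^1\ge0$ and $\beta^T\eta^1<0$. This vector is nonnegative and nonzero, so we may take $e^T\eta^1=1$. Write $s^0=s(\eta^0)$. By (9),

$$\eta^0\ge0,\qquad M^T\eta^0\ge e,\qquad e^T\eta^0\le\gamma n^2,\qquad\beta^T\eta^0\le2n .$$

Let

$$\eta=(\eta^1+6\delta\eta^0)/(1+6\delta e^T\eta^0).$$

The denominator lies in $[1,2]$. Hence $M^T\eta\ge3\delta e$ and $\beta^T\eta\le12n\delta$, so $\eta$ satisfies (11). This proves the claim. Accordingly, if (11) has no solution, we declare (7) feasible.

Now, let $\eta$ solve (11). Define the explicit vector $\sigma=\tilde M^T\eta$ and the hidden weights $w_j=v_j/\sigma_j$. For the analysis only, let $s=s(\eta)$. Since $|v_js_j-\sigma_j|\le\delta\le\sigma_j/2$, we have

$$1/2\le w_js_j\le3/2,\qquad s\in C,\qquad f(s)\le14n\delta .$$

Choose $i\in B$ with $\eta_i\ge1/n$, so that $1/s_i\le nv_i$. Theorem 2.2 yields a vertex $g$ of $S_i$ with

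$$w^Tg\le\gamma\,w^Ts/s_i\le(3/2)\gamma n^2v_i .$$

If $x$ solves (7), then (8) gives $x_j\le f(s)/s_j\le28n\delta w_j$. Therefore,

$$f(g)=x^Tg\le42\gamma n^3\delta\,v_i\le v_i/(4\gamma n^2).$$

We test (10). If it holds, we return $i$ and $g$. If it fails, we declare (7) infeasible. $\square$

**3.2. Reducing the Bounds.** Besides $u$, the algorithm keeps a reference copy $\bar u$, which initially equals $u$. The general step is as follows.

**Step.** Define

$$N=\{j:\ 2n\,u_j\ge\bar u_j\},\qquad \psi(s)=\sum_{j\in N}\bar u_js_j .$$

Both stay fixed during the step. Thus, the bounds that have fallen substantially below their reference values receive weight zero. For each $i$, apply Theorem 2.2 to the objective $\psi$ on $S_i$. Record the resulting vertex $g^i$, and put $v_i=\psi(g^i)$. By (5),

$$v_is_i\le\gamma\,\psi(s),\qquad\text{for all } s\in C\text{ and all } i. \tag{12}$$

Unless recording has caused a stop or a restart, every $f(g^i)$ is positive, and there are two cases.

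*Case 1.* $f(g^i)\ge2v_i$ for some $i$. Set $\bar u=u$.

*Case 2.* $f(g^i)<2v_i$ for all $i$. Apply Lemma 3.1 to $v$. If it decides feasibility, stop. Otherwise, record the vertex that it returns.

The lemma does apply in Case 2. Indeed, all $v_i$ are positive, and we may take

$$s^0=\sum_ig^i/v_i\in C .$$

Then $v_js_j^0\ge g^j_j=1$ and $f(s^0)<2n$. Moreover, $\psi(s^0)=n$, so (12) gives $v_js^0_j\le\gamma n$.

If $(n+1)^2$ steps are completed without a stop or a restart, the algorithm declares (7) infeasible.

**3.3. Finite Convergence.** We must justify this last rule.

**Lemma 3.2.** At most $n$ consecutive steps are completed in Case 2.

**Proof.** Let $g\in S_i$ be the vertex returned by Lemma 3.1. By (12), we have $0<v_i\le\gamma\psi(g)$. So (10) gives $f(g)\le\psi(g)/(4n^2)$.

Some $j\in N$ has $\bar u_jg_j\ge\psi(g)/n>0$. After $g$ is recorded,

$$u_j\le f(g)/g_j\le\bar u_j/(4n).$$

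Hence $j$ leaves $N$. No index enters $N$ while $\bar u$ is unchanged. $\square$

**Lemma 3.3.** If (7) is feasible, at most $n$ steps are completed in Case 1 between restarts.

**Proof.** Fix a solution $x$ of (7), and call $j$ *settled* if $\bar u_j\le2nx_j$. Since $\bar u$ never increases, a settled index remains settled. We show that Case 1 settles a new index.

Let $f(g^i)\ge2v_i$. Since $x\le\bar u$, we have

$$\sum_{j\notin N}x_jg^i_j\ \ge\ f(g^i)-\psi(g^i)\ \ge\ f(g^i)/2\ >\ 0 .$$

So some $j\notin N$ has $x_jg^i_j\ge f(g^i)/(2n)$. At the beginning of the step, $j\notin N$ means that $\bar u_j>2nu_j\ge2nx_j$. Thus, $j$ was not settled. After $g^i$ is recorded,

$$u_j\le f(g^i)/g^i_j\le2nx_j .$$

Hence $j$ is settled once $\bar u$ is reset. $\square$

By the two lemmas, a feasible system allows at most $n+(n+1)n<(n+1)^2$ completed steps between restarts. So every answer of the algorithm is correct.

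Each restart deletes a column, so there are at most $n$ restarts. Each step uses Theorem 2.2 at most $n+1$ times. In total, the algorithm solves $O(n^6\Lambda^2)$ explicit linear programs.

The lengths of the numbers do not grow from step to step. Standard position is always computed from a submatrix of the original matrix. Each $u_j$ and $\bar u_j$ equals $f(g)/g_j$ for a single vertex $g$. Each $v_i$ is a sum of at most $n$ such numbers, multiplied by components of a vertex. The data of (11), and hence $\sigma$, have length polynomial in $n$. Every test is formed from these quantities and from quotients of minors of $A$. This establishes the following theorem.

**Theorem 3.1.** For an explicit real matrix $A$ and a hidden vector $b$, the algorithm of this section decides the feasibility of (7) in strongly polynomial time.

## 4. Optimal Solution Set and Applications

**4.1. Computing the Optimal Solution Set.** We return to (P) and (D), with $A$ of rank $m$. When they are solvable, let $J$ be the set of indices $j$ such that $x_j>0$ in some optimal solution of (P). By complementary slackness, the two optimal solution sets are

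$$X=\{x\ge0:\ Ax=b,\ x_j=0\ \text{for } j\notin J\},$$

$$Y=\{y:\ r(y)\ge0,\ r_j(y)=0\ \text{for } j\in J\}.$$

**Theorem 4.1.** Let $A$ be explicit. Let one of $b$ and $c$ be explicit and the other hidden. A deterministic strongly polynomial algorithm decides whether (P) is infeasible or unbounded. Otherwise, it returns $J$ and a basis that is both primal and dual feasible.

**Proof.** We begin with an observation. Let $z$ be a hidden vector and $d$ an explicit one. Then Theorem 3.1 can be applied to $z-\epsilon d$ for all sufficiently small $\epsilon>0$ at once. We answer a test $h$ by the sign of $h^Tz$ or, if this is zero, by the sign of $-h^Td$. As the run is finite, these are the true answers for all small $\epsilon$.

Suppose that $b$ is hidden. Theorem 3.1 decides the feasibility of (P), and an explicit program decides that of (D). Assume that both are feasible, and let $\tau^*$ be the optimal value of (P). Let $K$ be the cone generated by the vectors $(a_j,c_j)$ and $(0,1)$. For a hidden number $\tau$,

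$$\tau\ge\tau^*\iff(b,\tau)\in K,$$

$$\tau>\tau^*\iff(b,\tau-\epsilon)\in K\ \text{for small }\epsilon>0 .$$

So two runs of Theorem 3.1 compare $\tau$ with $\tau^*$. In particular, we can find the sign of $h^Tb+h_0\tau^*$ for any explicit $(h,h_0)$: if $h_0\neq0$, we compare $\tau^*$ with $-h^Tb/h_0$. Hence $(b,\tau^*)$ may itself be treated as a hidden vector.

Now,

$$j\in J\iff(b,\tau^*)-\epsilon(a_j,c_j)\in K\ \text{for small }\epsilon>0 .$$

Thus $n$ further runs determine $J$. Runs are nested to depth two only, so the whole computation is strongly polynomial.

The set $Y$ is now explicit, and we compute a vertex $y$ of it. Using Theorem 3.1, we delete indices from $J$ one at a time until we have a minimal set $I$ such that $b$ lies in the cone generated by $A_I$. The columns of $A_I$ are independent by Carathéodory's theorem. The columns with $r_j(y)=0$ include them and have rank $m$. Extending $I$ by such columns gives the required basis.

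Suppose next that $c$ is hidden. The feasibility of (P) is then an explicit question. Let $\bar x$ be a feasible point. The case $m=n$ is trivial, so assume that $m<n$, and let the rows of $G$ form a basis of the null space of $A$. In terms of its residuals, (D) reads

$$\min\ \bar x^Tr,\quad\text{s.t. } Gr=Gc,\ r\ge0. \tag{13}$$

This program has explicit costs and the hidden right-hand side $Gc$, so the first part applies. Its dual is (P), with $x=\bar x+G^T\lambda$.

Program (13) is infeasible exactly when (P) is unbounded. Otherwise, the complement of its optimal basis is an optimal basis of (P). By the Goldman–Tucker strict complementarity theorem, the complement of its optimal support is $J$. $\square$

**4.2. Pathways and Comparisons.** The theorem locates a point on a pathway, with no restriction on the number of parameters.

**Corollary 4.1.** Let $A$ and $c$ be explicit, and let $b(t)$ be an explicit affine function of $t\in\mathbb R^k$. Let $t^*$ be accessible only through the signs of affine functions, and suppose that (P) is solvable for $b(t^*)$. Then a basis $B$ that is optimal at $t^*$ can be found in strongly polynomial time, with $k$ counted as part of the input. The same holds if $c$ depends affinely on $t$ and $b$ is fixed.

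**Proof.** A sign test on $b(t^*)$ or $c(t^*)$ is an affine test on $t^*$. $\square$

For a parametric right-hand side, the basis $B$ is optimal on the whole piece $\{t:A_B^{-1}b(t)\ge0\}$. For $k=1$, the tests are plain comparisons of $t^*$ with explicit numbers.

The corollary also covers the nonsmooth counterpart of (1) with one hidden penalty parameter $t_j\geq0$ per constraint,

$$b^Ty+\sum_jt_j\max\{0,-r_j(y)\}.$$

Indeed, minimizing this function is dual to (P) with the added bounds $x_j\le t_j$.

**Corollary 4.2.** Let $\Omega=\{x\ge0:Ax=b\}$ be a nonempty explicit polytope. Suppose that an unknown linear objective is accessible only through an oracle that says which of two points of $\Omega$ is better, or that they tie. Then an optimal vertex and the optimal face can be found in strongly polynomial time.

**Proof.** Delete the variables that vanish on all of $\Omega$, and then any dependent equations. Find a feasible point $\bar x>0$. The algorithm for (13) asks only for signs of $c^Td$ with $d$ explicit and $Ad=0$. A ratio test gives $\alpha>0$ with $\bar x+\alpha d\in\Omega$. Comparing this point with $\bar x$ gives the required sign. $\square$

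**4.3. Relation to Parametric Search.** Theorem 4.1 supplies the linear algorithm that the searches of Refs. 2 and 3 require. As an illustration, we use their recursion to treat a general convex penalty on a fixed number of linear forms.

**Corollary 4.3.** Fix $k$. Let $\Omega$ be as above, and let $c$ and a $k\times n$ matrix $E$ be explicit. Let $\varphi:\mathbb R^k\to\mathbb R$ be differentiable and strictly convex. Suppose that an oracle evaluates $\nabla\varphi$ and returns the minimizer, when it exists, of $\varphi$ plus a linear function over an affine subspace of $\mathbb R^k$. Then

$$\Phi(x)=c^Tx+\varphi(Ex)$$

can be minimized exactly over $\Omega$ with a number of real arithmetic operations and oracle calls that is polynomial in $n$.

**Proof.** We use induction on the dimension of $E\Omega$, discarding dependent equations as they arise. In dimension zero, the problem is a linear program. In general, all minimizers $x^*$ have the same image $t^*=Ex^*$, by strict convexity.

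We first show how to decide on which side of a given hyperplane $t^*$ lies. If the hyperplane misses or contains $E\Omega$, any feasible point gives the answer. Otherwise, by induction, we find a minimizer $x'$ of $\Phi$ on the corresponding slice of $\Omega$. Let $x''$ minimize $\nabla\Phi(x')^Tx$ over $\Omega$.

If $x''$ does not improve on $x'$ in this linear program, then $x'$ is optimal and $t^*$ lies on the hyperplane. If it does, consider the convex set $\{x\in\Omega:\Phi(x)<\Phi(x')\}$. This set misses the slice. It contains $x^*$ and some points of the segment from $x'$ to $x''$. So $t^*$ lies on the same side as $Ex''$.

We may therefore apply Theorem 4.1 to

$$\min\{c^Tx:\ x\in\Omega,\ Ex=t^*\},$$

and obtain its optimal support $J$. Some minimizer of $\Phi$ is positive on all of $J$. By convexity, it also minimizes $\Phi$ on the affine space

$$Z=\{x:\ Ax=b,\ x_j=0\ \text{for } j\notin J\}.$$

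As $\Phi$ is bounded below on $Z$, the cost $c^Tx$ is an affine function of $Ex$ there. One oracle call on $EZ$ gives $t^*$, and one explicit linear program then gives $x^*$. The recursion has depth at most $k$ and polynomial branching. $\square$

We do not know whether Theorem 4.1 remains true when $b$ and $c$ are hidden at the same time. Nor do we know whether it extends to the quadratic penalty pathways of (1) with hidden data. In both settings, the natural bounds on the variables involve products of hidden numbers, which sign tests cannot compare directly.

## References

1. Pınar, M. Ç., *Piecewise-Linear Pathways to the Optimal Solution Set in Linear Programming*, Journal of Optimization Theory and Applications, Vol. 93, pp. 619–634, 1997.
2. Megiddo, N., *Combinatorial Optimization with Rational Objective Functions*, Mathematics of Operations Research, Vol. 4, pp. 414–424, 1979.
3. Norton, C. H., Plotkin, S. A., and Tardos, É., *Using Separation Algorithms in Fixed Dimension*, Journal of Algorithms, Vol. 13, pp. 79–98, 1992.
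4. Murty, K. G., *Computational Complexity of Parametric Linear Programming*, Mathematical Programming, Vol. 19, pp. 213–219, 1980.
5. Meyer auf der Heide, F., *A Polynomial Linear Search Algorithm for the n-Dimensional Knapsack Problem*, Journal of the ACM, Vol. 31, pp. 668–676, 1984.
6. Meiser, S., *Point Location in Arrangements of Hyperplanes*, Information and Computation, Vol. 106, pp. 286–303, 1993.
7. Jones, C. N., Grieder, P., and Raković, S. V., *A Logarithmic-Time Solution to the Point Location Problem for Parametric Linear Programming*, Automatica, Vol. 42, pp. 2215–2218, 2006.
8. Tardos, É., *A Strongly Polynomial Algorithm to Solve Combinatorial Linear Programs*, Operations Research, Vol. 34, pp. 250–256, 1986.
9. Frank, A., and Tardos, É., *An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization*, Combinatorica, Vol. 7, pp. 49–65, 1987.
10. OpenAI, Manuscript on strongly polynomial linear programming, 2026; cited here as described in Ref. 11.
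11. Li, Y., Tang, J., and Fang, C., *Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations*, arXiv:2612.15390, 2026.
12. Toledo, S., *Maximizing Non-Linear Concave Functions in Fixed Dimension*, Complexity in Numerical Optimization, Edited by P. M. Pardalos, World Scientific, Singapore, 1993.
13. Radzik, T., *Newton's Method for Fractional Combinatorial Optimization*, Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science, pp. 659–669, 1992.
14. Dadush, D., Koh, Z. K., Natura, B., and Végh, L. A., *An Accelerated Newton–Dinkelbach Method and Its Application to Two Variables per Inequality Systems*, Mathematics of Operations Research, Vol. 48, pp. 1934–1958, 2023.
15. Dadush, D., Koh, Z. K., Natura, B., Olver, N., and Végh, L. A., *Solving Classes of Linear Programs with Strongly Polynomial Straight Line Complexity in Strongly Polynomial Time*, arXiv:2610.26073, 2026.
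16. Littlestone, N., *Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm*, Machine Learning, Vol. 2, pp. 285–318, 1988.
17. Chubanov, S., *A Polynomial Projection Algorithm for Linear Feasibility Problems*, Mathematical Programming, Vol. 153, pp. 687–713, 2015.
18. Grötschel, M., Lovász, L., and Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.
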